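\documentclass[a4paper,12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{natbib}
\usepackage{hyperref}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\cf{{\mathcal F}}
\def\cg{{\mathcal G}}
\def\cn{{\mathcal N}}
\def\nn{{\mathcal N\!\mathcal N}}
\def\ve{\varepsilon}
\def\Uin{U_0^{\rm in}}
\def\Uout{U_0^{\rm out}}
\def\ind#1{{\bf 1}_{\{#1\}}}
\def\abs#1{\left|#1\right|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcounter{hypo}
\renewcommand{\thehypo}{($\mathcal H$-\arabic{hypo})}
\newenvironment{hypo}{\refstepcounter{hypo}\begin{description}\item[\normalfont\thehypo]}{\end{description}}

\title{Neural network regression of random depth\\ prices Bermudan options with polynomially many paths}
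\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Longstaff Schwartz algorithm prices a Bermudan option by one least squares regression per exercise date. Its known error bounds for neural networks require good approximations of all the continuation values, and they grow exponentially with the number $N$ of dates. We remove both restrictions by drawing the size of the network at random at each date. The loss, the exercise rule and the reuse of a single set of paths are unchanged. In models driven by a $d$-dimensional Brownian motion, the algorithm then does as well, up to $\ve$, as every exercise rule computed by networks of size $q$, with a number of paths polynomial in $q$, $d$, $N$ and $1/\ve$. For basket puts and similar options in the Black Scholes model, $C(\ve)(dN)^c$ paths give the price within $\ve$, where $c$ does not depend on $\ve$. In any Markov model, the approximation errors accumulate only polynomially in $N$. Randomness and depth are both needed: every fixed architecture loses a constant on some problem with two dates, and networks with one hidden layer can amplify errors exponentially. We assume bounded payoffs and, as in earlier work, that the regressions are solved almost optimally.

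\noindent\textbf{Key words}: Bermudan options, optimal stopping, least squares Monte Carlo, deep neural networks, multicalibration, curse of dimensionality.
\end{abstract}

\section{Introduction}

Regression methods for Bermudan options go backwards through the exercise dates and estimate one conditional expectation at each of them \citep{carriere96,tvr01,LS01}. In the version of \citet{LS01}, whose convergence was proved by \citet{clp02}, the regressed quantity is the cash flow of the exercise rule built so far. \citet{LL21} carried out these regressions with neural networks on a single set of $M$ paths, and proved convergence when first $M$ and then the width tend to infinity. They wanted to know what the non linearity of the networks brings to the algorithm. Their experiments suggest that it copes with dimension much better than polynomials do. They also show an upward bias when large networks are trained for a long time.

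The quantitative theory does not explain these observations. Non asymptotic bounds for regression methods were obtained by \citet{egloff05}, \citet{kohler10} and \citet{zanger13,zanger20}. The last paper covers the Longstaff Schwartz algorithm with a single set of paths and any class of finite Vapnik--Chervonenkis dimension. These analyses pass from one date to the previous one by multiplying the error by a constant larger than one. Their bounds are therefore exponential in the number $N$ of dates, and say nothing unless $N=O(\log M)$. The obstacle is that each network is fitted to the value of a learnt rule, which may be far more complicated than the true continuation value. \citet{gonon24} showed that, for fixed $N$, networks can express continuation values without the curse of dimensionality. Guarantees polynomial in $N$ are known for nested simulation \citep{CG18}, and one can also optimize the exercise rule directly \citep{belomestny11,becker19}. We know of no guarantee for the Longstaff Schwartz algorithm itself that is polynomial in both the dimension and $N$.

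We prove such a guarantee. We use fully connected networks with unconstrained weights, which receive the payoff as one of their inputs, and we draw their size at random at each date. The results are the following.
\begin{itemize}
\item In models driven by a $d$-dimensional Brownian motion, the algorithm does as well, up to $\ve$, as \emph{every} exercise rule computed by networks of size $q$, as soon as $M\ge(qdN/\ve)^c$ (Theorem~\ref{thm:main}). Nothing is assumed on the continuation values.
\item In the Black Scholes model, for basket puts and similar payoffs, $C(\ve)(dN)^c$ paths give the true price within $\ve$ (Corollary~\ref{cor:BS}). Path dependent models are covered by Theorem~\ref{thm:price}. For every $M$, the expected in-sample price is an upper bound on the true price, up to $O(\ve)$. This behaviour is reported as a heuristic by \citet{ludkovski20}.
\item In any Markov model, the exponential factor in front of the mean square approximation errors is replaced by a factor of order $N$ (Theorem~\ref{thm:rate}).
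\item No fixed architecture, however large, is guaranteed to do as well as the rule ``wait until maturity'' (Proposition~\ref{prop:fixed}). With one hidden layer, errors can grow exponentially in $N$ even if the widths are random (Proposition~\ref{prop:shallow}).
\end{itemize}

The mechanism comes from non linearity. With two more layers, a network can compute its own exercise decision and correct itself on each side of it. If these two layers do not lower the training error much, then the decision cannot be improved much, even if the regression itself is poor. The observation that least squares networks of most sizes have residuals almost orthogonal to such corrections is due to \citet{blasiok24}. They state it at the population level as a multicalibration property \citep{hkrr18}. That such properties give good one-step decisions is the theme of \citet{omni22} and \citet{zhao21}. In reinforcement learning, \citet{xj21} and \citet{vdlk25} use specially designed procedures to deal with regression targets that leave the approximating class. Our task is to carry the one-step property through the backward recursion on reused paths, and to compare the result with a whole exercise rule.

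We now set the framework. The exercise dates are $0<T_1<\dots<T_N$, with $N\ge2$, and we index all processes by $n$. Under the pricing measure, $(X_n)_{1\le n\le N}$ is a Markov chain in $\R^r$ with natural filtration $(\cf_n)$. The discounted payoff $Z_n$ takes values in $[0,1]$. It is the last coordinate of $X_n$, and we write $Z_n=z(X_n)$. Appending the payoff to the state preserves the Markov property, so the last requirement costs nothing. The values and continuation values satisfy
\[
U_N=Z_N,\qquad U_n=\max(Z_n,C_n),\qquad C_n=\E[U_{n+1}|X_n],\quad 1\le n<N .
\]
The price is $U_0=\E[U_1]=\sup_\tau\E[Z_\tau]$, where $\tau$ ranges over stopping times with values in $\{1,\dots,N\}$. Exercise at time $0$ would only add a maximum with a known constant.

Section~\ref{sec:nn} collects the facts on networks that we need, and Section~\ref{sec:algo} describes the algorithm. The error bounds are proved in Section~\ref{sec:cv}. Section~\ref{sec:ex} treats the Black Scholes model and the two counterexamples. The letter $c$ denotes absolute constants, which may change from line to line.

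\section{Preliminaries on deep neural networks}
\label{sec:nn}

Fix $a\in[0,1)$ and let $\sigma_a(t)=\max(t,at)$ be the ReLU or leaky ReLU activation. For $L,p\ge2$, let $\nn(L,p)$ be the set of real valued functions
\[
A_L\circ\sigma_a\circ A_{L-1}\circ\dots\circ\sigma_a\circ A_1,
\]
where the $A_i$ are affine and each of the $L-1$ hidden layers has at most $p$ neurons. We have
\[
t=\frac{\sigma_a(t)-\sigma_a(-t)}{1+a},\qquad t_+=\frac{\sigma_a(t)+a\,\sigma_a(-t)}{1-a^2}.
\]
So two neurons can carry a number through a layer or take its positive part, and four neurons compute the clipped value
\[
[t]=\min(t_+,1)=t_+-(t-1)_+ .
\]
In particular, $\nn(L,p)$ increases with $L$ and with $p$.

Given a base size $(L,p)$, we define a class of test functions and an increasing sequence of architectures by
\begin{equation}\label{eq:ladder}
\cg=\{[g]:g\in\nn(L,p+2)\},\qquad \cn_j=\nn\big(L+2j,\;j(2p+6)\big),\quad j\ge1 .
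\end{equation}

\begin{lemma}\label{lem:gate}
Let $f\in\cn_j$, $u,v\in\cg$ and $t>0$, and put $h=u\ind{z\ge f}-v\ind{z<f}$. For every finite subset of $\R^r$, some $f'\in\cn_{j+1}$ coincides with $f+th$ on that subset.
\end{lemma}
\begin{proof}
Let $y=A(f-z)_+$, where $A$ is so large that $y\ge1$ at each point of the subset where $f>z$. Since $y=0$ on $\{z\ge f\}$ and $0\le u,v\le1$, the function
\begin{equation}\label{eq:gate}
f'=f-tv+t(u-y)_++t(v-y)_+
\end{equation}
equals $f+th$ on the subset.

The network $f$ has more than $L$ hidden layers. Next to it, $2p+4\ge8$ neurons per layer compute and then carry $u$ and $v$, and two more carry $z$. One further layer of $8$ neurons computes $y$ and carries $f,u,v$. A second further layer of $6$ neurons gives~\eqref{eq:gate}.
\end{proof}

The pseudo-dimension of a class of functions $f$ is the largest $k$ for which there are pairs $(x_i,s_i)_{i\le k}$ such that $(\ind{f(x_i)>s_i})_{i\le k}$ takes all $2^k$ values. If it is at most $V$, Sauer's lemma says that this vector takes at most $(k+1)^V$ values, for any $k$ and any pairs.

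\begin{theorem}[\citealp{bhlm19}]\label{thm:pdim}
An architecture with $L'$ layers, $W$ real parameters and activation $\sigma_a$ has pseudo-dimension at most $c\,L'W\log W$.
\end{theorem}

\section{The algorithm}
\label{sec:algo}

The parameters are the base size $(L,p)$ and an integer $J\ge1$. We simulate $M$ independent paths $X^{(1)},\dots,X^{(M)}$ once and for all. For a function $\xi$ of the path, we write $P_M\xi=\frac1M\sum_m\xi(X^{(m)})$. Independently of the paths, we draw $j_1,\dots,j_{N-1}$, independent and uniform on $\{1,\dots,J\}$.

The cash flows $Y_n$ are functions of the path, defined backwards from $Y_N=Z_N$. At date $n$, we fit a network $f_n\in\cn_{j_n}$ to the least squares problem
\[
\ell_n(j)=\inf_{f\in\cn_j}P_M\big(f(X_n)-Y_{n+1}\big)^2,\qquad j=j_n,
\]
and we set
\[
Y_n=Z_n\ind{Z_n\ge f_n(X_n)}+Y_{n+1}\ind{Z_n<f_n(X_n)} .
\]
Let $P$ denote the expectation over a new independent path, the networks being frozen. The algorithm yields the in-sample price and the value of the learnt rule,
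\[
\Uin=P_MY_1,\qquad \Uout=PY_1\le U_0 .
\]

Throughout Section~\ref{sec:cv} we make the following assumption on the training, for some $\eta\ge0$.
\begin{hypo}\label{hyp:train}
The network $f_n$ is a measurable function of the states $(X_k^{(m)})_{k\ge n,\,m\le M}$, of $(j_k)_{k\ge n}$ and of an independent random seed. Moreover,
\[
\E\big[P_M(f_n(X_n)-Y_{n+1})^2-\ell_n(j_n)\big]\le\eta .
\]
\end{hypo}
Minimizers need not exist or be unique, and ties $Z_n=f_n(X_n)$ may have positive probability. The training at date $n$ may make any use of $f_{n+1}$.

\section{Convergence of the algorithm}
\label{sec:cv}

\subsection{Notation and two lemmas}

Let $S_n=\{Z_n\ge f_n(X_n)\}$ be the exercise event at date $n$. Let $V$ be the pseudo-dimension of $\cn_{J+1}$, and put
\[
K=NV\log(2M^2+1).
\]
By Theorem~\ref{thm:pdim},
\begin{equation}\label{eq:V}
V\le c\,(L+J)^2(Jp+r)^2\log(L+Jp+r).
\end{equation}
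We call a class of functions of the path \emph{small} if it induces at most $e^K$ distinct vectors on any $2M$ paths. When $f_n$ ranges over $\cn_{J+1}$, the indicators of $S_n$ on $2M$ paths form at most $(2M+1)^V$ vectors. Hence the functions that depend on $f_1,\dots,f_{N-1}$ in a fixed way, and only through the exercise decisions, form a small class. This remains true if we add their opposites. All the classes below are Borel in finitely many parameters, so the suprema over them are measurable once the probability space is completed.

The first lemma is the offset symmetrization argument of \citet{lrs15}.

\begin{lemma}\label{lem:offset}
Let $\Xi$ be a small class of functions bounded by $B$ in absolute value, and let $0<\lambda\le1/B$. Then
\[
\E\Big[\sup_{\xi\in\Xi}\big(P\xi-P_M\xi-\lambda P\xi^2\big)\Big]\le\frac{5K}{\lambda M}.
\]
\end{lemma}
\begin{proof}
Put $\zeta=\xi-\lambda\xi^2/2$, so that $|\zeta|\le\frac32|\xi|$. The quantity in the supremum equals $(P-P_M)\zeta-\frac\lambda2(P+P_M)\xi^2$. Introduce an independent copy of the sample, marked by primes, and independent uniform signs $s_m$. By Jensen's inequality and symmetry, the expectation is at most $\frac1M\E[\sup_\xi\Sigma_\xi]$, where
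\[
\Sigma_\xi=\sum_{m=1}^M\Big(s_m(\zeta_m'-\zeta_m)-\frac\lambda2(\xi_m'^2+\xi_m^2)\Big).
\]
Condition on the two samples. Since $(\zeta'_m-\zeta_m)^2\le\frac92(\xi_m'^2+\xi_m^2)$, we have $\E[e^{\theta\Sigma_\xi}]\le1$ for $\theta=2\lambda/9$. There are at most $e^K$ distinct variables $\Sigma_\xi$, so the expectation of their maximum is at most $K/\theta$.
\end{proof}

Apply the lemma to the class of all possible $\pm Y_1$, with $\lambda=\sqrt{K/M}$. This gives
\begin{equation}\label{eq:inout}
\E\abs{\Uin-\Uout}\le6\sqrt{K/M}
\end{equation}
when $K\le M$, and the bound is trivial otherwise.

Next, let $\Delta_n$ be the training error that the next architecture would save,
\[
\Delta_n=P_M\big(f_n(X_n)-Y_{n+1}\big)^2-\ell_n(j_n+1)\ge0 .
\]
By~\ref{hyp:train}, the index $j_n$ is independent of the function $\ell_n(\cdot)$. The average over $j_n$ therefore telescopes, and since $0\le\ell_n\le1$,
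\begin{equation}\label{eq:gap}
\E[\Delta_n]\le\eta+\frac1J\,\E\big[\ell_n(1)-\ell_n(J+1)\big]\le\eta+\frac1J .
\end{equation}
This is the only use of the random sizes.

\begin{lemma}\label{lem:key}
Let $u,v\in\cg$ and $h=u(X_n){\bf 1}_{S_n}-v(X_n){\bf 1}_{S_n^c}$. For every $t>0$,
\begin{equation}\label{eq:key}
P_M\big[2h\,(Y_{n+1}-Z_n)-th^2\big]\le\Delta_n/t .
\end{equation}
In particular, $P_M[h\,(Y_{n+1}-Z_n)]\le\sqrt{\Delta_n}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:gate}, $\ell_n(j_n+1)\le P_M(f_n(X_n)+th-Y_{n+1})^2$. Expanding the square gives
\[
2t\,P_M\big[h\,(Y_{n+1}-f_n(X_n))\big]-t^2P_Mh^2\le\Delta_n .
\]
We have $h\ge0$ on $S_n$ and $h\le0$ on $S_n^c$, so $h\,(Z_n-f_n(X_n))\ge0$. We may thus replace $f_n(X_n)$ by $Z_n$, which proves~\eqref{eq:key}. For the last claim, use $h^2\le1$ and optimize in $t$.
\end{proof}

\subsection{Comparison with an arbitrary exercise rule}

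For a stopping time $\tau$, define
\[
b(\tau)=\sum_{n=1}^{N-1}\Big(\inf_{u\in\cg}\E\abs{u(X_n)-\P(\tau>n|X_n)}+\inf_{v\in\cg}\E\abs{v(X_n)-\P(\tau=n|X_n)}\Big).
\]
This quantity involves only the past of the chain given its present state. No continuation value appears in it.

\begin{proposition}\label{prop:compare}
For every stopping time $\tau$ and every $M\ge1$,
\[
\E[\Uin]\ge\E[Z_\tau]-b(\tau)-N\sqrt{\eta+1/J}.
\]
\end{proposition}
\begin{proof}
We use a pathwise form of the performance difference identity of \citet{kl02}. On every path, $Y_{n+1}-Y_n={\bf 1}_{S_n}(Y_{n+1}-Z_n)$ and $Z_n-Y_n=-{\bf 1}_{S_n^c}(Y_{n+1}-Z_n)$. Write $Z_\tau-Y_1=(Y_\tau-Y_1)+(Z_\tau-Y_\tau)$ and recall that $Y_N=Z_N$. We obtain
\begin{equation}\label{eq:pathwise}
Z_\tau-Y_1=\sum_{n=1}^{N-1}\big(\ind{\tau>n}{\bf 1}_{S_n}-\ind{\tau=n}{\bf 1}_{S_n^c}\big)(Y_{n+1}-Z_n).
\end{equation}
Apply $P_M$ and take expectations. The left hand side becomes $\E[Z_\tau]-\E[\Uin]$.

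In the $n$-th term on the right, condition on all the states $X_k^{(m)}$ with $k\ge n$, on the sizes and on the seeds. By~\ref{hyp:train}, this fixes $S_n$, $Y_{n+1}$ and $Z_n$ on every simulated path. The paths are independent, and the past and the future of a Markov chain are independent given its present. So the conditional expectations of $\ind{\tau>n}$ and $\ind{\tau=n}$ on path $m$ are $\P(\tau>n|X_n)$ and $\P(\tau=n|X_n)$, evaluated at $X_n^{(m)}$.

Replace these two functions by fixed $u,v\in\cg$, and use $|Y_{n+1}-Z_n|\le1$ and Lemma~\ref{lem:key}. The expectation of the $n$-th term is at most
\[
\E\abs{u(X_n)-\P(\tau>n|X_n)}+\E\abs{v(X_n)-\P(\tau=n|X_n)}+\E\big[\sqrt{\Delta_n}\big].
\]
It remains to optimize in $u$ and $v$, to use~\eqref{eq:gap} and to sum over $n$.
\end{proof}

We now specify models in which $b(\tau)$ is small for every rule of moderate size.
\begin{hypo}\label{hyp:BM}
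$W_1,\dots,W_N$ are the values at the exercise dates of a Brownian motion in $\R^d$ with constant drift, constant covariance and deterministic starting point. One of the following holds.

(a) $Z_n$ is a function of $W_n$, and $X_n=(W_n,Z_n)$.

(b) $Z_n$ is a function of $W_1,\dots,W_n$, and $X_n=(W_1,\dots,W_n,0,\dots,0,Z_n)\in\R^{Nd+1}$.
\end{hypo}
Case (a) is the Black Scholes model in logarithmic prices. Case (b) covers any model and any path dependent payoff simulated from Gaussian draws, such as an Euler scheme for the Heston model. There $d$ is the number of draws between two exercise dates.

For an integer $q\ge2$, an \emph{exercise rule of size $q$} is a stopping time of the form
\[
\tau=\min\{n<N:\psi_n(W_1,\dots,W_n)>0\},\qquad \psi_n\in\nn(q,q),
\]
with $\tau=N$ if the set is empty. Let $U_0(q)$ be the supremum of $\E[Z_\tau]$ over these rules.

\begin{theorem}\label{thm:main}
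Assume~\ref{hyp:train} and~\ref{hyp:BM}. Let $q\ge2$ and $0<\ve\le1/2$, and take
\begin{equation}\label{eq:param}
J=\lceil N^2/\ve^2\rceil,\qquad L=q+2,\qquad p=JNq,\qquad \eta\le\ve^2/N^2 .
\end{equation}
Then $\E[\Uin]\ge U_0(q)-3\ve$ for every $M\ge1$. There is an absolute constant $c$ such that, if $M\ge(qdN/\ve)^c$,
\[
\E[\Uout]\ge U_0(q)-9\ve\qquad\text{and}\qquad\E\abs{\Uin-\Uout}\le6\ve .
\]
\end{theorem}
\begin{proof}
Let $\tau$ be a rule of size $q$ and fix $n<N$. We can write $(W_1,\dots,W_n)=\Gamma X_n+\zeta$, where $\Gamma$ is linear and $\zeta$ is independent of $X_n$. In case (b), $\zeta=0$. In case (a), $\zeta_k=W_k-(T_k/T_n)W_n$ is the Brownian bridge.

For $A>0$ and $0\le k\le n$, put $G_k=(1-A\sum_{i\le k}(\psi_i)_+)_+$. The functions $G_n$ and $G_{n-1}-G_n$ of $(W_1,\dots,W_n)$ belong to $\nn(q+2,Nq)$ and take values in $[0,1]$. As $A\to\infty$, they converge pointwise to $\ind{\tau>n}$ and $\ind{\tau=n}$.

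Let $G$ be one of these two functions. We freeze a Monte Carlo average into a network, as in \citet{grohs23}. For independent copies $\zeta^1,\dots,\zeta^J$ of $\zeta$, the function
\[
x\longmapsto\frac1J\sum_{i=1}^JG(\Gamma x+\zeta^i)
\]
belongs to $\nn(L,p)$ and takes values in $[0,1]$, so it lies in $\cg$. Its mean square distance to $\E[G|X_n]$, averaged over the $\zeta^i$, is at most $1/(4J)$. Hence some realization is within $1/(2\sqrt J)$ of $\E[G|X_n]$ in $L^1$. Letting $A\to\infty$ and summing, we get $b(\tau)\le N/\sqrt J\le\ve$.

Proposition~\ref{prop:compare} now gives $\E[\Uin]\ge\E[Z_\tau]-(1+\sqrt2)\ve$, which is the first claim. By~\eqref{eq:V}, $V$ is bounded by a polynomial in $qdN/\ve$, and $K\le cNV\sqrt M$. So $K\le\ve^2M$ for $M\ge(qdN/\ve)^c$, and the other claims follow from~\eqref{eq:inout}.
\end{proof}

\subsection{Convergence to the price}

It remains to show that nearly optimal rules of moderate size exist. The algorithm does not need to know them. For $0<\ve\le1/2$ and integers $m\ge1$, $s\ge2$, consider the following assumption, which bears on the payoff only.
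\begin{hypo}\label{hyp:payoff}
There is a set $I$ of at most $m$ dates, containing $N$, such that restricting exercise to $I$ lowers the price by at most $\ve$. For each $n\in I$, there is $g_n\in\nn(s,s)$ with $\E|g_n(W_1,\dots,W_n)-Z_n|\le\ve/m$.
\end{hypo}
The first requirement always holds with $m=N$.

\begin{proposition}\label{prop:rule}
Under~\ref{hyp:BM} and~\ref{hyp:payoff}, $U_0(q)\ge U_0-8\ve$ for an integer $q\le s\,(2m)^{c/\ve^2}$ that depends only on $s$, $m$ and $\ve$.
\end{proposition}
\begin{proof}
\emph{Step 1.} We recall the expansion of \citet{CG18}. Let $k=\lceil1/\ve\rceil$. For $n\in I$, define
\[
D^1_n=1-[g_n(W_1,\dots,W_n)],\qquad D^{i+1}_n=D^i_n-\E\Big[\min_{l\in I}D^i_l\,\Big|\,\cf_n\Big].
\]
By induction, $0\le D_n^{i+1}\le D_n^i\le1$. Therefore
\[
0\le D^{k+1}_N=D^1_N-\sum_{i=1}^k\min_{l\in I}D^i_l\le1-k\min_{l\in I}D^k_l,
\]
that is, $\min_lD^k_l\le1/k$. The process $D^1-D^k$ is a martingale. So for stopping times $\tau,\tau'$ with values in $I$,
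\[
\E[D^1_\tau]-\E[D^1_{\tau'}]=\E[D^k_\tau]-\E[D^k_{\tau'}]\le\E[D^k_\tau].
\]
By~\ref{hyp:payoff}, $\E|Z_\tau-(1-D^1_\tau)|\le\ve$ for every such $\tau$. Optimizing in $\tau'$ gives
\begin{equation}\label{eq:CG}
U_0-\E[Z_\tau]\le3\ve+\E[D^k_\tau].
\end{equation}

\emph{Step 2.} We build networks $\widehat D^i_n\in\nn(q_i,q_i)$ of $(W_1,\dots,W_n)$ and control the errors $e_i=\max_{n\in I}\|\widehat D^i_n-D^i_n\|_{L^2}$. Start with $\widehat D^1=D^1$, $q_1=s+2$ and $e_1=0$.

Given $\widehat D^i$, let $H=[\min_{l\in I}\widehat D^i_l]$. It is within $\sqrt m\,e_i$ of $\min_lD^i_l$ in $L^2$. Since $\min(x,y)=x-(x-y)_+$, it belongs to $\nn(q_i+m,mq_i)$. Let $B=k^3(2m)^{2k+1}$, let $\zeta^1,\dots,\zeta^B$ be independent copies of $(W_l-W_n)_{l>n}$, and set
\[
\widehat D^{i+1}_n(w)=\widehat D^i_n(w)-\frac1B\sum_{\nu=1}^BH(w_1,\dots,w_n,\,w_n+\zeta^\nu_{n+1},\dots,w_n+\zeta^\nu_N).
\]
The increments of $W$ are independent and $0\le H\le1$. So for some realization of the $\zeta^\nu$, which we fix, the average is within $B^{-1/2}$ of $\E[H|\cf_n]$ in $L^2$. We may thus take
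\[
q_{i+1}=(Bm+1)q_i,\qquad e_{i+1}\le(1+\sqrt m)e_i+B^{-1/2}.
\]
It follows that $q_k\le s(2m)^{ck^2}$ and $e_k\le(2m)^kB^{-1/2}$. By Chebyshev's inequality, the event $\max_{n\in I}|\widehat D^k_n-D^k_n|\le1/k$ fails with probability at most $mk^2e_k^2\le1/k$.

\emph{Step 3.} Let $\tau$ be the rule of size $q_k$ given by $\psi_n=3/k-\widehat D^k_n$ for $n\in I$ and $\psi_n=-1$ otherwise. On the above event, some $n\in I$ has $\widehat D^k_n\le2/k$. Hence $\widehat D^k_\tau<3/k$ and $D^k_\tau\le4/k$ on that event. So $\E[D^k_\tau]\le5/k\le5\ve$, and we conclude by~\eqref{eq:CG}.
\end{proof}

Theorem~\ref{thm:main}, Proposition~\ref{prop:rule} and the inequality $\Uout\le U_0$ give the following result.

\begin{theorem}\label{thm:price}
Assume~\ref{hyp:train}--\ref{hyp:payoff}, and choose the parameters by~\eqref{eq:param} with the $q$ of Proposition~\ref{prop:rule}. For every $M\ge1$,
\[
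\Uout\le U_0\le\E[\Uin]+11\ve .
\]
If $M\ge(sdN)^c\,(2m)^{c/\ve^2}$, where $c$ is an absolute constant, then
\[
\E\abs{\Uout-U_0}\le17\ve\qquad\text{and}\qquad\E\abs{\Uin-U_0}\le23\ve .
\]
\end{theorem}

With $m=N$, the number of paths and the size of the networks are polynomial in $s$, $d$ and $N$ at every fixed accuracy, without any regularity in time.

\subsection{Propagation of the approximation errors}

We return to a general Markov chain. When the base architecture approximates the continuation values, we obtain a sharper bound, in which $J$ need not grow with the accuracy. Put
\[
\delta_n=\inf_{g\in\nn(L,p)}\E\abs{g(X_n)-C_n}^2,\qquad R_n=U_n-P[Y_n|X_n]\ge0 .
\]
Thus $R_n$ is the loss of the learnt rule started at date $n$.

\begin{theorem}\label{thm:rate}
Assume~\ref{hyp:train} and $J\ge56N^2$. For $1\le n<N$,
\[
\E\big[PR_n^2\big]\le c\,N\sum_{k=n}^{N-1}\Big(\delta_k+\eta+\frac KM\Big).
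\]
Consequently,
\[
\E\abs{\Uout-U_0}+\E\abs{\Uin-U_0}\le c\Big(N\sum_{n=1}^{N-1}\delta_n\Big)^{1/2}+c\,N\Big(\eta+\frac KM\Big)^{1/2}.
\]
\end{theorem}

\begin{remark}
For $J=56N^2$, the ratio $K/\log(2M^2+1)$ is bounded by a polynomial in $L$, $p$, $r$ and $N$. \citet{LL21} bound the same mean square error, for exact regressions, by $O(\sum_k\delta_k)$. The constant that comes out of their proof is of order $14^{N-n}$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $\rho_n=\E[PR_n^2]$, so that $\rho_N=0$. Fix $n<N$ and $g\in\nn(L,p)$ such that $\delta=\E|g(X_n)-C_n|^2$ is finite. Put
\[
\alpha=C_n-Z_n\in[-1,1],\qquad e=P[R_{n+1}|X_n]\ge0 .
\]
Then $\E[Pe^2]\le\rho_{n+1}$. By the Markov property, $P[Y_{n+1}|X_n]=C_n-e$, and hence
\[
R_n=\alpha_+{\bf 1}_{S_n}+(\alpha_-+e){\bf 1}_{S_n^c}.
\]

\emph{Step 1: a pointwise inequality.} Let $h^*=\alpha_+{\bf 1}_{S_n}-\alpha_-{\bf 1}_{S_n^c}$, so that $|h^*|\le R_n$. We claim that
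\begin{equation}\label{eq:point}
R_n^2-e^2\le2h^*(\alpha-e).
\end{equation}
Indeed, the right hand side minus the left hand side equals $(\alpha_+-e)^2$ on $S_n$ and $\alpha_-^2$ on $S_n^c$.

The functions $u=[g-z]$ and $v=[z-g]$ belong to $\cg$. Let $h$ be as in Lemma~\ref{lem:key}, and let $\beta=u(X_n)-v(X_n)-\alpha$. The variable $\alpha+\beta$ is the projection of $g(X_n)-Z_n$ on $[-1,1]$, so $P\beta^2\le\delta$. Moreover, $h$ is built from $\alpha+\beta$ in the same way as $h^*$ is built from $\alpha$. Thus $|h-h^*|\le|\beta|$, $h^*\alpha=(h^*)^2$ and $h\alpha=h^2-h\beta$. It follows that
\[
(h^*-h)\alpha=(h^*)^2-h^2+h\beta\le2R_n|\beta|+(R_n+|\beta|)|\beta| .
\]
Together with~\eqref{eq:point}, this gives, for $0<t\le1$,
\begin{equation}\label{eq:point2}
\begin{split}
R_n^2-e^2&\le2h(\alpha-e)+6R_n|\beta|+2e|\beta|+2\beta^2\\
&\le2h(\alpha-e)+t(R_n^2+e^2)+12\beta^2/t .
\end{split}
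\end{equation}

\emph{Step 2: the recursion.} Let $\xi=2h(Y_{n+1}-Z_n)-th^2$. Then $|\xi|\le3|h|\le3$ and $2P[h(\alpha-e)]=P\xi+tPh^2$. Since $u$ and $v$ are fixed, $\xi$ ranges over a small class. Lemma~\ref{lem:offset} with $\lambda=t/9$ and inequality~\eqref{eq:key} give
\[
2\,\E\big[P[h(\alpha-e)]\big]\le\frac{\E[\Delta_n]}t+2t\,\E[Ph^2]+\frac{45K}{tM}.
\]
We also have $Ph^2\le2PR_n^2+2\delta$. Inserting both bounds in~\eqref{eq:point2}, we find
\[
(1-5t)\rho_n\le(1+t)\rho_{n+1}+\frac1t\Big(\E[\Delta_n]+16\delta+\frac{45K}M\Big).
\]
For $t=1/(10N)$, this implies
\begin{equation}\label{eq:rec}
\rho_n\le\Big(1+\frac1N\Big)\rho_{n+1}+14N\Big(\E[\Delta_n]+16\delta+\frac{45K}M\Big).
\end{equation}

\emph{Step 3: a finer bound on $\Delta_n$.} For $f\in\cn_{J+1}$, let $f^\circ=\frac1M\sum_{i=0}^{M-1}\ind{f>i/M}$. It takes values in $[0,1]$ and is within $1/M$ of $[f]$. Hence $(f-y)^2\ge(f^\circ-y)^2-2/M$ for $y\in[0,1]$. Omitting the argument $X_n$, put
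\[
\xi_f=(f^\circ-Y_{n+1})^2-([g]-Y_{n+1})^2 .
\]
As $[g]\in\cn_1$, we have $\ell_n(1)-\ell_n(J+1)\le2/M+\sup_f(-P_M\xi_f)$.

On $2M$ points, $f^\circ$ induces at most $(2M^2+1)^V$ vectors. So the functions $\xi_f$, as $f$ and the later networks vary, form a small class bounded by $1$. With $\bar C=P[Y_{n+1}|X_n]=C_n-e$,
\[
P\xi_f=P(f^\circ-\bar C)^2-P([g]-\bar C)^2,
\]
and
\[
P\xi_f^2\le4P(f^\circ-[g])^2\le8P(f^\circ-\bar C)^2+8P([g]-\bar C)^2 .
\]
Therefore $-P\xi_f+\frac18P\xi_f^2\le2P([g]-\bar C)^2\le4\delta+4Pe^2$. Lemma~\ref{lem:offset} with $\lambda=1/8$ and the first inequality in~\eqref{eq:gap} yield
\[
\E[\Delta_n]\le\eta+\frac1J\Big(4\delta+4\rho_{n+1}+\frac{42K}M\Big).
\]

Insert this in~\eqref{eq:rec}, use $J\ge56N^2$ and optimize in $g$. We get
\[
\rho_n\le\Big(1+\frac2N\Big)\rho_{n+1}+14N\Big(\eta+17\delta_n+\frac{46K}M\Big).
\]
The first claim follows, because $(1+2/N)^N\le\exp(2)$. The second follows from $U_0-\Uout=PR_1$ and~\eqref{eq:inout}.
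\end{proof}

\begin{remark}\label{rem:exact}
Call \emph{exact version} of the algorithm the one in which $P_M$ is replaced by $P$. All the results of this section hold for it, with $K/M$ replaced by $0$. The only point to check is Lemma~\ref{lem:key}. The network~\eqref{eq:gate} satisfies $|f'-f|\le t$ and tends to $f+th$ pointwise as $A\to\infty$, so dominated convergence applies.
\end{remark}

\section{Examples}
\label{sec:ex}

\subsection{The Black Scholes model}

We work in case (a) of~\ref{hyp:BM}, with $T_N=1$ and $W$ the vector of the $d$ logarithmic prices. The correlations and the exercise dates are arbitrary. Fix $\Lambda\ge1$ and assume the following.
\begin{hypo}\label{hyp:BS}
The drift and the volatility of each coordinate of $W$ are at most $\Lambda$ in absolute value. The payoff is $Z_n=\phi(T_n,W_n)\in[0,1]$, where
\[
|\phi(t,w)-\phi(t',w')|\le\Lambda\big(|w-w'|_\infty+|t-t'|^{1/2}\big).
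\]
For all $t$ and all $\theta\in(0,1)$, $\phi(t,\cdot)$ is uniformly within $\theta$ of an element of $\nn(s,s)$ with $s\le(2d/\theta)^\Lambda$.
\end{hypo}

The basket put $(1-\sum_i\omega_ie^{w_i})_+$, with weights $\omega_i\ge0$ and a bounded non negative interest rate, satisfies these conditions with $\Lambda$ independent of $d$. Its gradient has $\ell^1$ norm at most $1$. It equals $(1-\sum_i\min(\omega_ie^{w_i},1))_+$, and each of the bounded monotone summands is within $\theta/d$ of a piecewise linear function with $O(d/\theta)$ kinks. The geometric put, the puts on the minimum and on the maximum, and the capped call on the maximum are also covered. They are bounded monotone Lipschitz functions of the mean, the minimum or the maximum of the $w_i$.

\begin{corollary}\label{cor:BS}
There is an exponent $c_\Lambda$ with the following property. For every $\ve>0$, there are a constant $C(\ve,\Lambda)$ and parameters $L,p,J$ that depend only on $\ve,\Lambda,d,N$ and are at most $C(\ve,\Lambda)(dN)^{c_\Lambda}$, such that, under~\ref{hyp:BS} and~\ref{hyp:train} with $\eta\le\ve^2/(40N)^2$,
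\[
M\ge C(\ve,\Lambda)\,(dN)^{c_\Lambda}\quad\Longrightarrow\quad\E\abs{\Uin-U_0}+\E\abs{\Uout-U_0}\le\ve .
\]
\end{corollary}
\begin{proof}
We may assume $\ve\le2$. We apply Theorem~\ref{thm:price} with $\ve'=\ve/40$. Cut $(0,1]$ into $m$ equal intervals, and let $I$ consist of the last exercise date in each interval that contains one. Postpone a stopping time $\tau$ to the first date $\tau'\ge\tau$ in $I$. The delay is known at time $\tau$ and is at most $1/m$. The Gaussian maximal inequality gives
\[
\E|Z_{\tau'}-Z_\tau|\le\Lambda\Big(\frac\Lambda m+\Lambda\sqrt{\frac{2\log(2d)}m}+\frac1{\sqrt m}\Big).
\]
So~\ref{hyp:payoff} holds at accuracy $\ve'$ with $m=\lceil c\Lambda^4\log(2d)/\ve'^2\rceil$ and $s\le(2dm/\ve')^\Lambda$. Every fixed power of $\log(2d)$ is $O(d)$. Hence $(2m)^{c/\ve'^2}\le C(\ve,\Lambda)\,d$ and $s\le C(\ve,\Lambda)\,d^{2\Lambda}$, and the result follows.
\end{proof}

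\subsection{Networks of fixed size}

The last two examples concern the exact version of Remark~\ref{rem:exact}, so the failures they exhibit are not due to sampling. In both of them, waiting until maturity is optimal. This rule has $b(\tau)=0$, so our algorithm loses at most $N\sqrt{\eta+1/J}$ by Proposition~\ref{prop:compare}.

The first example shows that the random choice of the size cannot be dropped from Proposition~\ref{prop:compare}. It relies on sawtooth networks \citep{telgarsky16} that have the largest possible number of linear pieces \citep{serra18}.

\begin{proposition}\label{prop:fixed}
There are absolute constants $c_0,\eta_0>0$ such that, for all $L\ge2$ and $p\ge3$, there is a model with $N=r=2$ that has the following properties. Waiting until maturity is optimal, and every $f_1\in\nn(L,p)$ that minimizes $\E|f_1(X_1)-Z_2|^2$ over $\nn(L,p)$ up to $\eta_0$ gives $\Uout\le U_0-c_0$.
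\end{proposition}
\begin{proof}
Let $Q=(p+1)^{L-1}\ge4$. Each hidden layer cuts each linear piece of a univariate network into at most $p+1$ pieces. So a univariate element of $\nn(L,p)$ has at most $Q-1$ kinks.

This number is attained. Put $s_0=2+2a+(-1)^pa>0$ and $s_i=(-1)^i$ for $1\le i\le p$. For $x_1<\dots<x_p$, the function
\[
\frac1{1-a}\Big((s_3-s_2)\,\sigma_a(x_3-x)+\sum_{i\ne3}(s_i-s_{i-1})\,\sigma_a(x-x_i)\Big)
\]
has successive slopes $s_0,\dots,s_p$, which alternate in sign. Take $x_i=i$, add a constant and change the variable affinely. This gives a map of $[0,1]$ that sends each of $p+1$ consecutive intervals affinely onto $[0,1]$. Its $(L-1)$-fold iterate $\psi\in\nn(L,p)$ does the same with $Q$ intervals, which we call laps.

Draw a lap uniformly and then $x$ uniformly in it, so that $\psi(x)$ is uniform on $[0,1]$. Let $\theta=10^{-4}$, $g=\psi-\theta$ and $\alpha=\max(g,\theta)$. The model is
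\[
Z_1=\tfrac12,\qquad Z_2=\tfrac12(1+\alpha(x)),\qquad X_n=(x,Z_n).
\]
Write $f_1(x,\frac12)=\frac12(1+f(x))$. The algorithm exercises where $f\le0$, and loses at least $\theta/2$ there. We have $\|g-\alpha\|_{L^2}^2=8\theta^3/3$. With $\eta_0=\theta^3/12$, we get $\|f-\alpha\|_{L^2}^2\le3\theta^3$ and hence $\|f-g\|_{L^2}^2\le12\theta^3$.

Cut each lap at its midpoint. Call a half-lap good if the mean of $(f-g)^2$ on it is at most $384\theta^3$. At most $Q/16$ of the $2Q$ half-laps are not good. The supremum of an affine function on an interval is at most twice its root mean square. So if $f$ is affine on a good half-lap, then $|f-g|\le40\theta^{3/2}\le\theta/2$ on it.

Each of the $Q-1$ interior extrema of $\psi$ is surrounded by two half-laps. We call the interior of their union a cell, and say that it is good if both half-laps are good. A good cell contains a kink of $f$. Otherwise $f$ would be monotone on the cell and within $\theta/2$ of $g$, which moves by $1/2$ and then back. The cells are disjoint and $f$ has at most $Q-1$ kinks. So at most $Q/16$ good cells contain more than one kink.

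At least $(Q-2)/2\ge Q/4$ cells surround a minimum of $\psi$. Hence at least $Q/8$ of those are good and contain exactly one kink. In each of them, $f$ is affine on one of the two half-laps, where $f\le\psi-\theta/2$. This gives a set of probability $\theta/(2Q)$ on which $f\le0$. Altogether $\P(f\le0)\ge\theta/16$, and we can take $c_0=\theta^2/32$.
\end{proof}

\subsection{Networks with one hidden layer}

One may hope that it is enough to draw the width at random. This is false, even for widths of any prescribed polynomial order in the dimension.

\begin{proposition}\label{prop:shallow}
For every integer $k\ge1$, there are $\lambda>1$ and $c_k>0$ with the following property. For every $N\ge2$ and all large $d$, there is a model with $r=d+1$ in which waiting until maturity is optimal and $|C_n-1|\le\lambda^{1-N}$ for all $n<N$. In this model, run the exact version with $f_n$ optimal in $\nn(2,p_n)$ up to $1/d$. For all widths $p_n\in[d^{k+1/3},d^{k+2/3}]$,
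\[
\Uout\le U_0-c_k .
\]
\end{proposition}

For fixed $J$ and large $d$, this range contains all the widths of $\cn_1,\dots,\cn_J$ with $p=\lceil d^{k+1/3}\rceil$. Here $\delta_n\le\lambda^{2-2N}$. So Proposition~\ref{prop:compare} and Theorem~\ref{thm:rate} both fail if the architectures~\eqref{eq:ladder} keep their widths but have only one hidden layer.

The reason is that such networks act on radial functions like a polynomial regression of degree $k$, and so they overshoot. Similar polynomial barriers appear in \citet{daniely17} and \citet{gmmm21}. We need a version for unconstrained weights. Let $G$ be standard Gaussian in $\R^d$ and $\psi=\psi(G)=(|G|^2-d)/\sqrt{2d}$. Let $\gamma$ be the standard normal law and $(H_i)$ its orthonormal Hermite polynomials. Norms and scalar products are those of $L^2$, and limits are taken as $d\to\infty$.

\begin{lemma}\label{lem:poly}
Let $\chi=\sum_i\chi_iH_i$ be a bounded function on $\R$ with finitely many discontinuities, and let $\|F-\chi(\psi)\|\to0$. Suppose that $p/d^k\to\infty$ and $p/d^{k+1}\to0$, and that $f$ minimizes $\|f(G)-F\|^2$ over $\nn(2,p)$ up to $o(1)$. Then
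\[
\Big\|f(G)-\sum_{i\le k}\chi_iH_i(\psi)\Big\|\to0 .
\]
\end{lemma}
\begin{proof}
For unit vectors $w,w'$, we have $\langle H_i(w\cdot G),H_l(w'\cdot G)\rangle=\ind{i=l}(w\cdot w')^i$. Let $\E_w$ be the average over the unit sphere, and put
\[
\kappa_i^2=\E_w[w_1^{2i}]=\prod_{l=0}^{i-1}\frac{2l+1}{d+2l},\qquad \Phi_i=\kappa_i^{-1}\E_w[H_{2i}(w\cdot G)].
\]
The $\Phi_i$ are orthonormal. By rotation invariance, $\langle H_{2i}(w\cdot G),\Phi_i\rangle=\kappa_i$ for every unit $w$. Each $\Phi_i$ is a polynomial of degree $i$ in $\psi$ with positive leading coefficient, so these are the orthonormal polynomials of $\psi$. The law and the moments of $\psi$ converge to those of $\gamma$. Hence $\|\Phi_i-H_i(\psi)\|\to0$ and, for each fixed $l$,
\begin{equation}\label{eq:tail}
\Big\|F-\sum_{i\le l}\chi_i\Phi_i\Big\|^2\to\sum_{i>l}\chi_i^2 .
\end{equation}

\emph{High degrees are out of reach.} Fix $i>k$. The component of $f(G)$ in the Wiener chaos of order $2i$ has the form $\sum_{\nu\le p}\alpha_\nu H_{2i}(w_\nu\cdot G)$, with unit vectors $w_\nu$. Its norm is the Hilbert--Schmidt norm of the symmetric matrix $\Gamma=\sum_\nu\alpha_\nu w_\nu^{\otimes i}(w_\nu^{\otimes i})^\top$, whose rank is at most $p$. Therefore
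\begin{equation}\label{eq:rank}
|\langle f(G),\Phi_i\rangle|=\kappa_i|\operatorname{tr}\Gamma|\le\kappa_i\sqrt p\,\|f(G)\|=o(1)\,\|f(G)\|,
\end{equation}
because $\kappa_i^2$ is of order $d^{-i}$.

\emph{Low degrees are within reach.} Fix $i\le k$. Univariate networks with one hidden layer form a dense subspace of $L^2(\gamma)$. So one of them, say $\varphi$, satisfies $\langle\varphi,H_{2l}\rangle=\ind{l=i}$ for $0\le l\le i$. Then
\[
\E_w[\varphi(w\cdot G)]=\sum_{l\ge i}\langle\varphi,H_{2l}\rangle\kappa_l\Phi_l
\]
is within $\kappa_{i+1}\|\varphi\|$ of $\kappa_i\Phi_i$. Replace $\E_w$ by an average over $p'$ independent directions. For some realization, this adds an error of at most $\|\varphi\|/\sqrt{p'}$. Take for $p'$ a small fixed fraction of $p$ and divide by $\kappa_i$. Since $\kappa_{i+1}/\kappa_i\to0$ and $\kappa_i^2p\to\infty$, we obtain a network within $o(1)$ of $\Phi_i$. Summing over $i$, we see that $F_0=\sum_{i\le k}\chi_i\Phi_i$ is within $o(1)$ of $\nn(2,p)$.

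\emph{Conclusion.} It follows that $\|f(G)-F\|^2\le\|F_0-F\|^2+o(1)$. Thus $\|f(G)\|$ is bounded and
\[
\|f(G)-F_0\|^2\le2\langle f(G)-F_0,F-F_0\rangle+o(1).
\]
By~\eqref{eq:tail}, $F-F_0$ is asymptotically as close as we like to $\sum_{k<i\le l}\chi_i\Phi_i$ when $l$ is large. This sum is orthogonal to $F_0$ and, by~\eqref{eq:rank}, asymptotically orthogonal to $f(G)$. So $\|f(G)-F_0\|\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shallow}]
Let $t_0>0$ exceed all the zeros of $H_k$. Take $A=(t_0,\infty)$ if $k$ is odd, and $A=\{|t|>t_0\}$ if $k$ is even. Then $H_k>0$ on $A$. So the projection $\Pi$ of ${\bf 1}_A$ on the polynomials of degree at most $k$ in $L^2(\gamma)$ has degree $k$ and a positive leading coefficient. It is unbounded above on $A$ and bounded above outside $A$. Choose $\beta>1$ such that $A'=\{\Pi\ge\beta\}$ is contained in $A$, and set
\[
\lambda=1+(\beta-1)\frac{\gamma(A')}{\gamma(A)}>1,\qquad \theta_n=\frac{\lambda^{-n}}\beta .
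\]

Let $G_1$ be standard Gaussian in $\R^d$ and $B={\bf 1}_A(\psi(G_1))$. Given the past, draw $G_{n+1}$ from the standard Gaussian law conditioned on ${\bf 1}_A(\psi(G_{n+1}))=B$. This is a Markov chain with standard Gaussian marginals. Put
\[
Z_n=1-\beta\theta_n\quad(n<N),\qquad Z_N=1-\theta_{N-1}B,\qquad X_n=(G_n,Z_n).
\]
We have $Z_n<Z_N$ for $n<N$. So waiting is optimal and $C_n=1-\theta_{N-1}B$. Before maturity the payoff is constant, so the networks are functions of $G_n$ alone.

Fix any sequence, indexed by $d$, of admissible widths and networks. We show by backward induction that, in $L^2$,
\[
P[Y_{n+1}|X_n]=1-\theta_nB+o(1).
\]
This is exact for $n=N-1$. If it holds for $n$, Lemma~\ref{lem:poly} gives $f_n(X_n)=1-\theta_n\Pi(\psi(G_n))+o(1)$. Since $\gamma(\Pi=\beta)=0$, the event $S_n$ differs from $\{\psi(G_n)\in A'\}$ by an event of vanishing probability. As $A'\subset A$,
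\[
P[Y_n|X_n]=1-\theta_n\big(B+(\beta-1)\ind{\psi(G_n)\in A'}\big)+o(1).
\]
For $n\ge2$, conditioning on $X_{n-1}$ gives $1-\lambda\theta_nB+o(1)$, which is the claim for $n-1$. For $n=1$, taking expectations gives $\Uout\to1-\theta_0\gamma(A)$. Hence
\[
U_0-\Uout\to(\theta_0-\theta_{N-1})\gamma(A)\ge\frac{(1-1/\lambda)\gamma(A)}\beta=:2c_k .
\]
The sequence of choices was arbitrary, so the loss exceeds $c_k$ for all of them once $d$ is large.
\end{proof}

\section{Conclusion}

Depth brings more than approximation power to the Longstaff Schwartz algorithm. A deep network can condition on its own exercise decision, and for most sizes least squares then forces this decision to be almost as good as any that a smaller network could propose. As a result, the algorithm competes with all network exercise rules, and at each fixed accuracy it needs a number of paths polynomial in both the dimension and the number of dates. The two counterexamples show that neither a fixed architecture nor a single hidden layer gives the same stability.

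The results have limits. They concern bounded payoffs. They count paths and neurons, and do not show that gradient descent achieves~\ref{hyp:train}. The exponents are large, and we have not tried to optimize them. Theorem~\ref{thm:main} is polynomial in $1/\ve$, but Theorem~\ref{thm:price} and Corollary~\ref{cor:BS} are not. This loss comes only from Proposition~\ref{prop:rule}, and any smaller family of nearly optimal network rules would improve them at once.

\begin{thebibliography}{99}

\bibitem[Bartlett et~al.(2019)]{bhlm19}
P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{Journal of Machine Learning Research}, 20(63), 2019.

\bibitem[Becker et~al.(2019)]{becker19}
S.~Becker, P.~Cheridito, and A.~Jentzen. Deep optimal stopping. \emph{Journal of Machine Learning Research}, 20(74), 2019.

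\bibitem[Belomestny(2011)]{belomestny11}
D.~Belomestny. On the rates of convergence of simulation-based optimization algorithms for optimal stopping problems. \emph{Annals of Applied Probability}, 21(1), 2011.

\bibitem[B{\l}asiok et~al.(2024)]{blasiok24}
J.~B{\l}asiok, P.~Gopalan, L.~Hu, A.~T. Kalai, and P.~Nakkiran. Loss minimization yields multicalibration for large neural networks. In \emph{Innovations in Theoretical Computer Science}, 2024. arXiv:2304.09424.

\bibitem[Carriere(1996)]{carriere96}
J.~F. Carriere. Valuation of the early-exercise price for options using simulations and nonparametric regression. \emph{Insurance: Mathematics and Economics}, 19(1), 1996.

\bibitem[Chen and Goldberg(2018)]{CG18}
Y.~Chen and D.~A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.

\bibitem[Cl\'ement et~al.(2002)]{clp02}
E.~Cl\'ement, D.~Lamberton, and P.~Protter. An analysis of a least squares regression method for American option pricing. \emph{Finance and Stochastics}, 6(4), 2002.

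\bibitem[Daniely(2017)]{daniely17}
A.~Daniely. Depth separation for neural networks. In \emph{Conference on Learning Theory}, 2017.

\bibitem[Egloff(2005)]{egloff05}
D.~Egloff. Monte Carlo algorithms for optimal stopping and statistical learning. \emph{Annals of Applied Probability}, 15(2), 2005.

\bibitem[Ghorbani et~al.(2021)]{gmmm21}
B.~Ghorbani, S.~Mei, T.~Misiakiewicz, and A.~Montanari. Linearized two-layers neural networks in high dimension. \emph{Annals of Statistics}, 49(2), 2021.

\bibitem[Gonon(2024)]{gonon24}
L.~Gonon. Deep neural network expressivity for optimal stopping problems. \emph{Finance and Stochastics}, 28, 2024.

\bibitem[Gopalan et~al.(2022)]{omni22}
P.~Gopalan, A.~T. Kalai, O.~Reingold, V.~Sharan, and U.~Wieder. Omnipredictors. In \emph{Innovations in Theoretical Computer Science}, 2022.

\bibitem[Grohs et~al.(2023)]{grohs23}
P.~Grohs, F.~Hornung, A.~Jentzen, and P.~von Wurstemberger. A proof that artificial neural networks overcome the curse of dimensionality in the numerical approximation of Black--Scholes partial differential equations. \emph{Memoirs of the American Mathematical Society}, 284, 2023.

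\bibitem[H\'ebert-Johnson et~al.(2018)]{hkrr18}
\'U.~H\'ebert-Johnson, M.~P. Kim, O.~Reingold, and G.~N. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. In \emph{International Conference on Machine Learning}, 2018.

\bibitem[Kakade and Langford(2002)]{kl02}
S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. In \emph{International Conference on Machine Learning}, 2002.

\bibitem[Kohler et~al.(2010)]{kohler10}
M.~Kohler, A.~Krzy\.zak, and N.~Todorovic. Pricing of high-dimensional American options by neural networks. \emph{Mathematical Finance}, 20(3), 2010.

\bibitem[Lapeyre and Lelong(2021)]{LL21}
B.~Lapeyre and J.~Lelong. Neural network regression for Bermudan option pricing. \emph{Monte Carlo Methods and Applications}, 27(3), 2021. arXiv:1907.06474.

\bibitem[Liang et~al.(2015)]{lrs15}
T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: localization through offset Rademacher complexity. In \emph{Conference on Learning Theory}, 2015.

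\bibitem[Longstaff and Schwartz(2001)]{LS01}
F.~A. Longstaff and E.~S. Schwartz. Valuing American options by simulation: a simple least-squares approach. \emph{Review of Financial Studies}, 14(1), 2001.

\bibitem[Ludkovski(2020)]{ludkovski20}
M.~Ludkovski. mlOSP: towards a unified implementation of regression Monte Carlo algorithms. arXiv:2012.00729, 2020.

\bibitem[Serra et~al.(2018)]{serra18}
T.~Serra, C.~Tjandraatmadja, and S.~Ramalingam. Bounding and counting linear regions of deep neural networks. In \emph{International Conference on Machine Learning}, 2018.

\bibitem[Telgarsky(2016)]{telgarsky16}
M.~Telgarsky. Benefits of depth in neural networks. In \emph{Conference on Learning Theory}, 2016.

\bibitem[Tsitsiklis and Van~Roy(2001)]{tvr01}
J.~N. Tsitsiklis and B.~Van~Roy. Regression methods for pricing complex American-style options. \emph{IEEE Transactions on Neural Networks}, 12(4), 2001.

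\bibitem[van~der Laan and Kallus(2025)]{vdlk25}
L.~van~der Laan and N.~Kallus. Bellman calibration for $V$-learning in offline reinforcement learning. arXiv:2512.23694, 2025.

\bibitem[Xie and Jiang(2021)]{xj21}
T.~Xie and N.~Jiang. Batch value-function approximation with only realizability. In \emph{International Conference on Machine Learning}, 2021.

\bibitem[Zanger(2013)]{zanger13}
D.~Z. Zanger. Quantitative error estimates for a least-squares Monte Carlo algorithm for American option pricing. \emph{Finance and Stochastics}, 17(3), 2013.

\bibitem[Zanger(2020)]{zanger20}
D.~Z. Zanger. General error estimates for the Longstaff--Schwartz least-squares Monte Carlo algorithm. \emph{Mathematics of Operations Research}, 45(3):923--946, 2020.

\bibitem[Zhao et~al.(2021)]{zhao21}
S.~Zhao, M.~P. Kim, R.~Sahoo, T.~Ma, and S.~Ermon. Calibrating predictions to decisions: a novel approach to multi-class calibration. In \emph{Advances in Neural Information Processing Systems}, 2021.

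\end{thebibliography}
\end{document}
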